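# Balanced Hermitian and skew-Hermitian splitting iteration method and its optimality for linear systems with randomly oriented parts

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study $n\times n$ linear systems whose Hermitian part $H$ is positive semidefinite and whose skew-Hermitian part $S$ has a prescribed spectrum and a Haar distributed orientation. The two spectra are assumed bounded, with limit distributions that are not point masses and whose masses at zero add up to less than one. Two trace equations then determine a pair of shifts for the two-parameter Hermitian and skew-Hermitian splitting (HSS) iteration, together with a convergence factor $\rho<1$. For every $\delta>0$ and with probability exponentially close to one, this stationary iteration has error at most $(1+\delta)^{k+1}E_0\rho^k$ after $k$ shifted solves with $S$, where $E_0$ is explicit. Conversely, any algorithm that consults $S$ only $k$ times has error at least $(1-\delta)^{k+1}E_0\rho^k$. The algorithm may know $H$ and apply arbitrary functions of $S$ to adaptively chosen batches of vectors, provided their total number is a sufficiently small fraction of $n$. In the same range, and under a nondegeneracy condition on the spectra, the minimum residual HSS method has a strictly larger factor unless its shift equals both balanced shifts.

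**Keywords** Hermitian and skew-Hermitian splitting · Minimum residual · Optimal parameter · Lower bound · Random matrix

**Mathematics Subject Classification** 65F10 · 65Y20 · 60B20

## 1 Introduction

Consider the system of linear equations

$$Ax=b,\qquad A=H+S\in\mathbb F^{n\times n},\quad \mathbb F=\mathbb R\text{ or }\mathbb C, \tag{1}$$

where $H=H^*$ is positive semidefinite and $S=-S^*$. With $r^{(j)}=b-Ax^{(j)}$, several well-known methods for (1) have the form

$$\begin{cases}x^{(k+\frac12)}=x^{(k)}+\lambda_k(\alpha I+H)^{-1}r^{(k)},\\ x^{(k+1)}=x^{(k+\frac12)}+\mu_k(\beta I+S)^{-1}r^{(k+\frac12)}.\end{cases} \tag{2}$$

The HSS method of Bai, Golub and Ng [1] takes $\alpha=\beta$ and $\lambda_k=\mu_k=1$. If $H$ is positive definite with condition number $\kappa$, a suitable shift gives a convergence factor of at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

Many accelerations have been proposed. They include overrelaxation [2], unequal shifts [10,19], and shifts obtained by minimizing Frobenius norms [12,18]. Yang, Cao and Wu [20] asked whether the unit step sizes in (2) are optimal. Their minimum residual HSS (MRHSS) method keeps $\alpha=\beta$ and finds $\lambda_k,\mu_k$ by line searches; two-dimensional searches are used in [3]. They also pointed out that their iterates do not lie in a standard Krylov subspace, so the optimality of GMRES does not limit such methods. This leads to a broader question: which is the best of *all* methods that work with $H$ and $S$ separately?

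We answer this question when the two spectra are given and the relative orientation of $H$ and $S$ is uniformly random. The answer is the stationary iteration (2) with unit step sizes and with shifts satisfying

$$\frac1n\operatorname{tr}(\alpha I+H)^{-1}=\frac1n\operatorname{tr}(\beta I+S)^{-1}=\frac1{\alpha+\beta}. \tag{3}$$

We call it the balanced HSS (BHSS) method. Under the spectral assumptions stated in the abstract, our upper and lower bounds have the same leading constant for each fixed $k$ as $n\to\infty$. They have the same exponential rate for all $k=o(n)$, among methods that use $o(n)$ vectors. The limiting rate does not depend on the smallest eigenvalue of $H$, which may be zero. These results concern the random model; we do not claim them for particular discretized differential operators.

Several ingredients come from other fields. Equations (3) are the subordination equations of free probability, and solving them by the Denjoy–Wolff theorem is an idea of Belinschi and Bercovici [4]. The factorization of a free sum into trace-free factors appears in [5], and the spectral radius of a product of such factors was found in [11]. Combined with [7], this gives an asymptotic form of Theorem 2(a) below for complex matrices without spectral outliers. Trace-free steps and the conditioning of a Haar matrix on earlier products underlie the message passing algorithms of [13,15].

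Optimality theorems for message passing [6,9] concern statistical estimation with a fixed number of steps as $n\to\infty$. Average-case optimal polynomial methods are studied in [14], and worst-case lower bounds of the correct order for products with $A$ in [8]. To our knowledge, the sharp lower bound of Theorem 3 is new. It covers arbitrary functions of the two parts, holds at finite $n$, and remains valid down to errors exponentially small in $n$.

Section 2 constructs the shifts and defines the competing methods. Section 3 proves convergence, optimality and the strict suboptimality of single-shift methods. Section 4 contains examples in closed form, and Sect. 5 concludes.

## 2 The BHSS iteration method

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $P_{\mathcal G}$ for the orthogonal projector onto a subspace $\mathcal G$. For $n\times n$ matrices put $\tau(X)=\operatorname{tr}X/n$ and $\|X\|_\tau=\tau(X^*X)^{1/2}$.

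**The model.** The matrices $H=H^*\succeq0$ and $\Sigma=-\Sigma^*$ and the vector $b\ne0$ are deterministic. Neither $H$ nor $\Sigma$ is a multiple of $I$, and $\dim\ker H+\dim\ker\Sigma<n$. We take $S=Q\Sigma Q^*$, where $Q$ is Haar distributed on the orthogonal group if $\mathbb F=\mathbb R$ and on the unitary group if $\mathbb F=\mathbb C$.

If the two nullities add up to more than $n$, then $A$ is singular for every $Q$.

For shifts in $\mathbb C_+=\{\operatorname{Re}z>0\}$, define

$$R=(\alpha I+H)^{-1},\qquad C=(\alpha+\beta)R-I,\qquad U=(\alpha+\beta)(\beta I+\Sigma)^{-1}-I. \tag{4}$$

Direct multiplication gives

$$(\alpha+\beta)A=(\alpha I+H)(I-CQUQ^*)(\beta I+S). \tag{5}$$

Equations (3) say that $\tau(C)=\tau(U)=0$. We solve them for general spectral distributions. The matrix case is obtained by letting $h$ and $s$ be uniformly chosen eigenvalues of $H$ and $\Sigma$.

**Theorem 1** *Let $h\ge0$ and $s\in i\mathbb R$ be bounded nonconstant random variables with $\mathbb P(h=0)+\mathbb P(s=0)<1$. For $z=h,s$ put*

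$$\phi_z(\omega)=\frac1{\mathbb E(\omega+z)^{-1}}-\omega,\qquad\omega\in\mathbb C_+ .$$

(a) *Exactly one pair $\alpha,\beta\in\mathbb C_+$ satisfies $\beta=\phi_h(\alpha)$ and $\alpha=\phi_s(\beta)$. The iterates of $\Phi=\phi_h\circ\phi_s$ converge to $\beta$ from every point of $\mathbb C_+$. The pair is real if $s$ and $-s$ have the same law.*

(b) *For this pair,*

$$\rho^2:=\mathbb E\Big|\frac{\beta-h}{\alpha+h}\Big|^2\;\mathbb E\Big|\frac{\alpha-s}{\beta+s}\Big|^2=1-\frac{|\alpha+\beta|^2}{\operatorname{Re}\beta}\,\mathbb E\frac h{|\alpha+h|^2}\in(0,1). \tag{6}$$

(c) *The numbers $\alpha,\beta,\rho$ are continuous under weak convergence of uniformly bounded laws to laws satisfying the hypotheses.*

*Proof* Let $g=\mathbb E(\omega+z)^{-1}$ and $\phi=\phi_z(\omega)$. Then $\operatorname{Re}g=\mathbb E[\operatorname{Re}(\omega+z)/|\omega+z|^2]>0$. The variable $(\phi-z)/(\omega+z)=1/(g(\omega+z))-1$ has mean zero and second absolute moment $|g|^{-2}\mathbb E|\omega+z|^{-2}-1$. Hence

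$$\operatorname{Re}\phi=\operatorname{Re}\omega\;\mathbb E\Big|\frac{\phi-z}{\omega+z}\Big|^2+|\omega+\phi|^2\,\mathbb E\frac{\operatorname{Re}z}{|\omega+z|^2}>0 . \tag{7}$$

So both maps send $\mathbb C_+$ into itself. Applying (7) to both maps at a fixed point proves (b).

Let $h\le\Lambda$, and let $\Delta$ be the closed disc with diameter $[0,\Lambda]$. The Möbius map $t\mapsto(\phi_h(\omega)-t)/(\omega+t)$ sends $\Delta$ onto a disc. This disc contains the mean of the image of $h$, which is zero. Therefore $\phi_h(\omega)\in\Delta$, and $\Phi$ is not an automorphism of $\mathbb C_+$.

The Denjoy–Wolff theorem [16, Chap. 5] leaves two cases. Either $\Phi$ has a unique fixed point in $\mathbb C_+$, which attracts all orbits, or all orbits tend to one boundary point and every horodisc at that point is invariant.

Suppose the second case holds. The boundary point belongs to $\Delta$, so it is $0$, and $|\Phi(t)|\le t$ for $t>0$. Put

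$$\omega=\phi_s(t),\qquad p=\mathbb E\frac\omega{\omega+h},\qquad q=\mathbb E\frac t{t+s}.$$

Then $\omega=t(1-q)/q$ and $\Phi(t)=\omega(1-p)/p$. Since $|p|\le1$, we get $t\ge|\mathbb E[\omega h/(\omega+h)]|$. The last expectation is continuous and nonzero on $\{\operatorname{Re}\omega\ge0,\ \omega\ne0\}\cup\{\infty\}$. Thus $\omega\to0$ as $t\downarrow0$. By dominated convergence, $p\to p_0=\mathbb P(h=0)$ and $q\to q_0=\mathbb P(s=0)$. Consequently

$$1\le\Big|\frac t{\Phi(t)}\Big|\longrightarrow\frac{p_0q_0}{(1-p_0)(1-q_0)}<1,$$

a contradiction. If $s$ is symmetric, both maps preserve $(0,\infty)$, so the fixed point is real. This proves (a).

Under weak convergence the hypotheses eventually hold and the maps $\Phi$ converge locally uniformly. Hurwitz's theorem, applied to $\Phi(\omega)-\omega$, gives (c). □

**Method 1** (The BHSS iteration method) *Let $\alpha,\beta\in\mathbb C_+$ solve* (3). *Given $x^{(0)}$, compute for $k=0,1,2,\ldots$*

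$$\begin{cases}(\alpha I+H)x^{(k+\frac12)}=(\alpha I-S)x^{(k)}+b,\\(\beta I+S)x^{(k+1)}=(\beta I-H)x^{(k+\frac12)}+b.\end{cases} \tag{8}$$

From now on $\alpha,\beta$ are these shifts, so that $\rho=\|C\|_\tau\|U\|_\tau$. Our constants depend on the spectra only through a number

$$L\ge\max\Big\{\frac{\|C\|}{\|C\|_\tau},\ \frac{\|U\|}{\|U\|_\tau},\ \frac1\rho,\ \frac1{1-\rho}\Big\}. \tag{9}$$

*Remark 1* Call a family of problems with $n\to\infty$ *regular* if $\|H\|$ and $\|\Sigma\|$ stay bounded and the eigenvalue distributions converge weakly to laws satisfying the hypotheses of Theorem 1. By Theorem 1(c), one value of $L$ then serves for all large $n$.

*Remark 2* The shifts can be found without eigenvalues. Take a uniformly random unit vector $u$, and iterate $\Phi$ with the normalized traces replaced by $u^*(\omega I+H)^{-1}u$ and $u^*(\omega I+S)^{-1}u$. For fixed $\omega$ these estimates are unbiased and have variance $O(1/n)$. For a regular family, a number of solves independent of $n$ therefore gives any prescribed accuracy with probability tending to one.

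We compare BHSS with the following class of algorithms.

**Definition 1** A *$k$-stage method* knows $H$, $\Sigma$ and $b$, and may perform arbitrary measurable or randomized computations. In each of $k$ stages it submits a batch of *requests* $(X,u)\in\mathbb F^{n\times n}\times\mathbb F^n$, chosen from all earlier information, and receives the vectors $QXQ^*u$. It then outputs a subspace $\mathcal K\subset\mathbb F^n$. Its error is $\operatorname{dist}(x,\mathcal K)$.

Taking $X=f(\Sigma)$ gives $f(S)u$ for any function $f$. Operations with $H$ are free, and the method is credited with the best vector in $\mathcal K$.

**Definition 2** For $\omega>0$ let

$$V_H=\operatorname{span}\{I,H,(\omega I+H)^{-1}\},\qquad V_\Sigma=\operatorname{span}\{I,\Sigma,(\omega I+\Sigma)^{-1}\}.$$

A method has the *single shift* $\omega$ if every request satisfies $X\in V_\Sigma$ and $u\in V_H\mathcal W$. Here $\mathcal W$ is spanned by $b$ and the vectors submitted or received in earlier stages, and $V_H\mathcal W$ is the span of all products.

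*Remark 3* Let $x^{(0)}=0$. BHSS produces $x^{(k+1/2)}$ in $k$ stages. An MRHSS step with shift $\omega$ also takes one stage. Indeed, with $d=(\omega I+H)^{-1}r^{(k)}$, the three vectors

$$Sd,\qquad(\omega I+S)^{-1}d,\qquad(\omega I+S)^{-1}r^{(k)}$$

determine $\lambda_k$, $\mu_k$, $x^{(k+1)}$ and $r^{(k+1)}$, and the new residual lies in $\mathcal W+H\mathcal W$. Thus MRHSS is a single-shift method, and its iterates $x^{(k)}$ and $x^{(k+1/2)}$ lie in a plane known after $k$ stages. GMRES with the HSS right preconditioner is likewise a single-shift method with one stage per step.

## 3 The properties of the BHSS iteration method

The model of Sect. 2 is assumed throughout. The letters $c,K$ denote positive constants that depend only on $L$ and on the tolerance $\delta$ or $\varepsilon$ in the statement. *With high probability* means with probability at least $1-c^{-1}e^{-cn}$. In the proofs we may therefore assume that $n$ is large.

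We shall show that the best attainable error after $k$ stages is essentially

$$E_k=\frac{|\alpha+\beta|\,\|R\|_\tau\|U\|_\tau\,\|Rb\|}{\sqrt{1-\rho^2}}\;\rho^k . \tag{10}$$

In the variables $y^{(k)}=(\alpha I+H)x^{(k+1/2)}$ and $w^{(k)}=(\beta I+S)x^{(k+1)}$, the iteration (8) reads

$$w^{(k)}=b+Cy^{(k)},\qquad y^{(k+1)}=b+QUQ^*w^{(k)}, \tag{11}$$

with $y^{(0)}=b$ if $x^{(0)}=0$. A solution $x$ gives a fixed point $(y,w)$.

Let $\mathcal X=\mathbb F^n\oplus\mathbb F^n$. We write $z_1,z_2$ for the components of $z\in\mathcal X$ and identify the solution space with the first summand. Put $\gamma=\sqrt\rho$ and

$$Jz=(Qz_2,\,Q^*z_1),\qquad N=N_1\oplus N_2=\frac C{\|C\|_\tau}\oplus\frac U{\|U\|_\tau},\qquad M=\frac R{\|R\|_\tau}\oplus I .$$

The map $J$ is a unitary involution, and $N$ is normal with $\|N\|\le L$. Since $\|I+C\|_\tau^2=1+\|C\|_\tau^2$, we also have $\|M\|\le2L$. Define

$$v^0=((I+C)b,\,0),\qquad v=(w,\ \gamma N_2Q^*w),\qquad\Gamma=\|R\|_\tau\|U\|_\tau/\gamma .$$

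The fixed point equations and (10) become

$$v=v^0+\gamma NJv,\qquad x=Rb+\Gamma(MJv)_1,\qquad E_k=\frac{\Gamma\gamma^{2k+1}\|v^0\|}{\sqrt{1-\gamma^4}}. \tag{12}$$

A *query* is a vector $a$ in one of the two summands, and its *answer* is $Ja$. The *explored space* $\mathcal E$ is spanned by the queries and answers so far. It is $J$-invariant and is the direct sum of its two components.

We orthonormalize each new query against $\mathcal E$, and discard it if it lies in $\mathcal E$. This does not change the information obtained. The normalized queries $a_j$ and their answers $f_j=Ja_j$ then form an orthonormal system. The next lemma is our only probabilistic tool.

**Lemma 1** *There is an absolute constant $c_0>0$ with the following property. Let $0<\varepsilon<1$, let $m\le c_0\varepsilon^2n$, and fix $B\in\mathbb F^{n\times n}$. Suppose an adaptive process makes some initial queries, selects a subspace $\mathcal G\subset\mathcal X$ of dimension at most $m$, and then makes some final queries, with at most $m$ queries in all. Let the columns of $F$ be the normalized final answers, and let $F_i$ consist of those in the $i$th summand. With probability at least $1-c_0^{-1}e^{-c_0\varepsilon^2n}$,*

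$$\|F_i^*BF_i-\tau(B)I\|\le\varepsilon\|B\|\quad(i=1,2),\qquad\|P_{\mathcal G}F\|\le\varepsilon . \tag{13}$$

*Proof* Condition on the initial part. By invariance of Haar measure and induction, given the past, $Q$ is a uniformly distributed isometry between the unexplored parts of the two summands. Hence $f_j$ is uniform on the unit sphere of the unexplored part of its summand.

We can therefore generate the final answers as follows. Take independent $n\times m$ matrices $G^1,G^2$ with independent centered Gaussian entries of variance $1/n$, and regard the columns of $G^i$ as lying in the $i$th summand. If the $j$th answer is due in summand $i$, let $g_j$ be the $j$th column of $G^i$ and let $z_j$ be its projection onto the space explored so far. Set $f_j=(g_j-z_j)/\|g_j-z_j\|$.

Concentration of Gaussian quadratic forms and the standard net argument [17, Sects. 4.4 and 6.2] give

$$\|(G^i)^*BG^i-\tau(B)I\|\le\varepsilon\|B\|,\qquad\|(G^i)^*G^i-I\|\le\varepsilon,\qquad\|P_{\mathcal G}G^i\|\le\varepsilon ,$$

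except with probability $e^{C_1m-c_1\varepsilon^2n}$, where $c_1,C_1$ are absolute constants.

Next consider $Z=[z_j]$. List all normalized queries and answers as $u_1,u_2,\ldots$, padding with zeros if necessary. For fixed unit vectors $\xi\in\mathbb F^{2m}$ and $\zeta\in\mathbb F^m$,

$$\Big(Z\zeta,\sum_l\xi_lu_l\Big)=\sum_j\zeta_j(g_j,p_j),$$

where $p_j$ is the part of $\sum_l\xi_lu_l$ known before the $j$th final query. Since $\|p_j\|\le1$, the right side is a martingale with conditionally Gaussian increments of total variance at most $1/n$. It thus has the Gaussian tail bound, and the same net argument gives $\|Z\|\le\varepsilon$ with an exceptional probability of the same form.

On these events, $F\operatorname{diag}(\|g_j-z_j\|)=[g_j]-Z$, and the diagonal entries differ from $1$ by at most $2\varepsilon$. Hence $\|F-[g_j]\|\le3\varepsilon$. This proves (13) after rescaling $\varepsilon$. □

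Let $\mathcal F$ and $\mathcal A=J\mathcal F$ be the spans of the normalized final answers and queries. Apply Lemma 1, with a smaller tolerance, to the blocks of $N$, $N^*N$ and $M^*M$ and to the subspace $\mathcal G+N^*\mathcal G+M^*\mathcal G$. If the number of queries and $\dim\mathcal G$ are at most $cn$, then with high probability all $\psi,\psi'\in\mathcal F$ satisfy

$$\begin{aligned}|(N\psi,\psi')|&\le\varepsilon\|\psi\|\|\psi'\|,\\ |(B\psi,B\psi')-(\psi,\psi')|&\le\varepsilon\|\psi\|\|\psi'\|&&(B=N,N^*,M),\\ \|P_{\mathcal G}B\psi\|&\le\varepsilon\|\psi\|&&(B=I,N,M).\end{aligned} \tag{14}$$

The first line is where the balance condition (3) is used. Since $J$ interchanges $\mathcal A$ and $\mathcal F$, every $z\in\mathcal A\oplus\mathcal F$ then satisfies

$$\begin{aligned}\|NJz\|&\le(1+\varepsilon)\|z\|+L\|P_{\mathcal F}z\|,\\ \|P_{\mathcal F}NJz\|&\le\varepsilon\|z\|+(1+\varepsilon)\|P_{\mathcal F}z\|.\end{aligned} \tag{15}$$

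These inequalities imitate the usual norm estimates for reduced words in a free product.

**Lemma 2** *Let $\delta>0$. With high probability, $\|(NJ)^j\|\le K(1+\delta)^j$ for all $j\ge0$.*

*Proof* Choose $\varepsilon$ so that $\eta=\varepsilon+\sqrt{L\varepsilon}$ satisfies $(1+\eta)^2\le1+\delta$, and put $\theta=\sqrt{L/\varepsilon}$. We make no initial queries, so the explored space is $\mathcal A\oplus\mathcal F$. By (15), applying $NJ$ to an explored vector multiplies $\|z\|+\theta\|P_{\mathcal F}z\|$ by at most $1+\eta$.

Fix $m$ with $2(1+\theta)\le(1+\eta)^m$, and let $T=(NJ)^m$. If $z,NJz,\ldots,(NJ)^{m-1}z$ are all explored, then

$$\|Tz\|\le D\|z\|,\qquad D=(1+\theta)(1+\eta)^m .$$

Let $u$ be a coordinate vector of $\mathcal X$ and let $l=\lceil\log_{16}(2n)\rceil$. Computing $z=(T^*T)^lu$ and then $Tz$ takes $O(m\log n)$ queries. So $\|Tz\|\le D\|z\|$ with high probability.

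The moments $m_j=((T^*T)^ju,u)$ form a log-convex sequence, and we have just shown that $m_{2l+1}\le D^2m_{2l}$. Therefore $m_{2l}\le D^{4l}$. A union bound over the $2n$ coordinate vectors gives

$$\|T\|^{4l}\le\operatorname{tr}(T^*T)^{2l}\le2nD^{4l}.$$

Thus $\|T\|\le2D\le(1+\delta)^m$, and the lemma follows with $K=L^m$. □

**Theorem 2** *Let $0<\delta<1$. In the model of Sect. 2, with high probability, $A$ is nonsingular and the BHSS iterates satisfy the following for all $k\ge0$.*

(a) *Simultaneously for all right-hand sides and initial guesses,*

$$\|(\beta I+S)(x^{(k)}-x)\|\le K\big((1+\delta)\rho\big)^k\|(\beta I+S)(x^{(0)}-x)\| .$$

(b) *For the given $b$ and $x^{(0)}=0$,*

$$\|x^{(k+\frac12)}-x\|\le(1+\delta)^{k+1}E_k .$$

*Proof* Apply Lemma 2 with a tolerance $\delta'$ such that $(1+\delta')^2\le1+\delta/2$ and $\gamma(1+\delta')\le(1+\gamma)/2$. The first diagonal block of $(\gamma NJ)^{2k}$ is $(CQUQ^*)^k$. Nonsingularity now follows from (5), and (a) follows from (11).

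Put $v^j=(NJ)^jv^0$. Summing the Neumann series in (11) and (12) gives

$$v=\sum_{j\ge0}\gamma^jv^j,\qquad x-x^{(k+\frac12)}=\Gamma\sum_{j>2k,\ j\text{ odd}}\gamma^jMJv^j . \tag{16}$$

By Lemma 2, the error is at most $K(1+\delta/2)^kE_k$. This proves (b) for $k\ge k_0(L,\delta)$.

For $k<k_0$, Lemma 2 lets us choose $m=m(L,\delta)$ so that the terms with $j\ge m$ contribute at most $\delta E_k/2$. Query $v^0,\ldots,v^{m-1}$, with no initial queries and with $\mathcal G=\operatorname{span}\{v^0\}$. Normalize $\|v^0\|=1$, and let the constants in $O(\cdot)$ depend on $m$ and $L$.

By (14), (15) and induction, $\|P_{\mathcal F}v^j\|=O(\varepsilon)$. Thus $Jv^j$ lies within $O(\varepsilon)$ of $\mathcal F$ for $j<m$, and (14) gives

$$\begin{aligned}(v^{i+1},v^{j+1})&=(v^i,v^j)+O(\varepsilon),\qquad(v^0,v^{j+1})=O(\varepsilon),\\(MJv^i,MJv^j)&=(v^i,v^j)+O(\varepsilon).\end{aligned}$$

Both $(v^j)_{j<m}$ and $(MJv^j)_{j<m}$ therefore have Gram matrix $I+O(\varepsilon)$. Since

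$$\sum_{j>2k,\ j\text{ odd}}\gamma^{2j}=\frac{\gamma^{4k+2}}{1-\gamma^4},$$

part (b) follows from (12) and (16) when $\varepsilon$ is small enough. □

Applied to the first series in (16), the same argument shows that, with high probability,

$$\|v\|\ge(1-\delta)\frac{\|v^0\|}{\sqrt{1-\gamma^2}}. \tag{17}$$

We turn to the lower bound. A *round* is a batch of queries in one summand, all chosen before any of their answers is seen. The next lemma shows that a round cannot shrink the unexplored part of $v$ by a factor much below $\gamma$. Its error terms are relative to that part, however small it has become.

**Lemma 3** *Let $0<\varepsilon<1$. Suppose an adaptive process has explored $\mathcal E$ with at most $cn$ queries. It then selects a subspace $\mathcal K\subset\mathbb F^n$ of dimension at most $cn$ and a round of at most $cn$ queries, which enlarges $\mathcal E$ to $\mathcal E^+$. Put $e=v-P_{\mathcal E}v$. With high probability,*

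$$\operatorname{dist}(v,\mathcal E^+)\ge(\gamma-\varepsilon)\|e\|, \tag{18}$$

$$\operatorname{dist}(x,\mathcal K)\ge\Gamma\Big(\frac\gamma{\sqrt{1+\gamma^2}}-\varepsilon\Big)\|e\| . \tag{19}$$

*Proof* It suffices to prove the bounds for small $\varepsilon$, with $O(\varepsilon)$ in place of $\varepsilon$ and with implied constants depending only on $L$.

Let $\mathcal G$ be spanned by the two components of $v^0$, of the queries of the new round, and of all vectors in $\mathcal E$, $N\mathcal E$, $M\mathcal E$ and $\mathcal K$. This subspace is known before the new answers are seen. By (12),

$$e=p+\gamma NJe,\qquad p=v^0-P_{\mathcal E}v+\gamma NJP_{\mathcal E}v\in\mathcal G, \tag{20}$$

and $\|p\|\le(1+L)\|e\|$. The vector $p$ itself need not be known to the process, because (14) holds uniformly on $\mathcal G$.

By Lemma 2 there is $m=m(L,\varepsilon)$ such that $\|(\gamma NJ)^m\|\le\varepsilon$ with high probability. For the analysis only, continue after the new round by querying both components of a basis of $(NJ)^j\mathcal G$, for $j=0,\ldots,m-1$. Regard the new round and this continuation as the final queries. If $c$ is small enough, (14) holds with high probability.

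Iterating (20) gives

$$e=\sum_{j<m}(\gamma NJ)^jp+(\gamma NJ)^me ,$$

and the sum belongs to $\mathcal E\oplus\mathcal A\oplus\mathcal F$. Since $e\perp\mathcal E$, we have an orthogonal decomposition

$$e=a+f+r,\qquad a\in\mathcal A,\quad f\in\mathcal F,\quad\|r\|\le\varepsilon\|e\| .$$

Projecting (20) onto $\mathcal F$ and using (14) yields

$$\|f\|\le\varepsilon\|p\|+\varepsilon\|a\|+\gamma(1+\varepsilon)\|f\|+L\|r\| .$$

As $1-\gamma\ge1/(2L)$, it follows that

$$\|f\|=O(\varepsilon)\|e\|,\qquad\|Je-\psi\|=O(\varepsilon)\|e\|,\qquad\text{where }\psi=Ja\in\mathcal F . \tag{21}$$

Both components of $\psi$ belong to $\mathcal F$. By (14), $\operatorname{dist}(B\psi',\mathcal G)\ge(1-O(\varepsilon))\|\psi'\|$ for $\psi'\in\mathcal F$ and $B=N,M$. With (20) and (21) this gives

$$\operatorname{dist}(v,\mathcal G)=\gamma\operatorname{dist}(NJe,\mathcal G)\ge(\gamma-O(\varepsilon))\|e\| .$$

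The space $\mathcal E^+$ is the orthogonal sum of a subspace of $\mathcal G$ and a subspace of $\mathcal F$. Hence $\operatorname{dist}(v,\mathcal E^+)^2\ge\operatorname{dist}(v,\mathcal G)^2-\|f\|^2$, which proves (18).

The second component of (20) gives, in the same way, $\|e_2\|\ge\gamma\|e_1\|-O(\varepsilon)\|e\|$. Therefore

$$\|e_2\|\ge\Big(\frac\gamma{\sqrt{1+\gamma^2}}-O(\varepsilon)\Big)\|e\| .$$

Finally, $Rb$ is a multiple of $v^0$, so (12) shows that $x-\Gamma(MJe)_1\in\mathcal G$. Thus

$$\operatorname{dist}(x,\mathcal K)\ge\Gamma\operatorname{dist}((MJe)_1,\mathcal G)\ge\Gamma\big(\|e_2\|-O(\varepsilon)\|e\|\big),$$

which proves (19). □

We can now prove the main result.

**Theorem 3** *Let $0<\delta<1$. There is $c=c(L,\delta)>0$ such that the following holds in the model of Sect. 2. Let $k\le cn$, and consider any $k$-stage method that makes at most $cn$ requests and outputs a subspace $\mathcal K$ of dimension at most $cn$. With probability at least $1-c^{-1}e^{-cn}$,*

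$$\operatorname{dist}(x,\mathcal K)\ \ge\ (1-\delta)^{k+1}E_k\ \ge\ \Big(\frac{1-\delta}{1+\delta}\Big)^{k+1}\big\|x^{(k+\frac12)}-x\big\| ,$$

*where $x^{(k+1/2)}$ is the BHSS iterate obtained in $k$ stages from $x^{(0)}=0$.*

*Proof* Condition on the internal randomness of the method. A stage can be simulated by two rounds: the first obtains all vectors $Q^*u$, and the second all vectors $Q(XQ^*u)$.

Let $d_t$ be the distance from $v$ to the explored space after $t$ rounds. By (18) and a union bound, $d_{2k}\ge(\gamma-\varepsilon)^{2k}\|v\|$ with high probability. Now (17) and (19), both with tolerance $\varepsilon$, give

$$\operatorname{dist}(x,\mathcal K)\ge(1-O(\varepsilon))^{2k+2}\,\frac{\Gamma\gamma^{2k+1}\|v^0\|}{\sqrt{1+\gamma^2}\sqrt{1-\gamma^2}}=(1-O(\varepsilon))^{2k+2}E_k .$$

The implied constant depends only on $L$, so a small $\varepsilon$ gives the first inequality. The second is Theorem 2(b). □

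Some restriction on the number of requests is necessary, since $n$ requests reveal $S$.

*Remark 4* Consider a regular family and tolerances $\epsilon_n\to0$ with $\ln(1/\epsilon_n)=o(n)$. Among methods that make $o(n)$ requests and return one vector,

$$(1+o(1))\,\frac{\ln(1/\epsilon_n)}{\ln(1/\rho)}$$

stages are necessary and sufficient to reach the error $\epsilon_nE_0$ with probability tending to one. By (5) and Lemma 2, $\|A\|$ and $\|A^{-1}\|$ are bounded independently of $n$ with high probability. The same count therefore holds for the residual norm.

*Remark 5* For a regular family the rate survives inexact solves. Let $T$ be the iteration matrix of (8). By Theorem 2(a), $\sup_k((1+\delta)\rho)^{-k}\|T^kz\|$ is a norm equivalent to $\|z\|$, uniformly in $n$. Suppose the shifts are perturbed by at most a small $\eta$, and the corrections in (2) are computed to relative residual $\eta$. This changes one step by $O(\eta)$ times the current error. The contraction factor in the new norm is thus at most $(1+\delta)\rho+O(\eta)$, with a constant that depends on $\delta$ but not on $n$.

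By Remark 3, Theorem 3 applies to MRHSS. For single-shift methods we can say more.

**Theorem 4** *In the setting of Theorem 3, let $k\ge1$ and suppose the method has the single shift $\omega$. Take $L$ so large that also $\|B\|\le L\|B\|_\tau$ for all $B\in V_H\cup V_\Sigma$. With distances measured in $\|\cdot\|_\tau$, put*

$$\sigma=\max\{\operatorname{dist}(N_1,V_H),\ \operatorname{dist}(N_2,V_\Sigma)\},\qquad\rho_\omega=\sqrt{\rho^2+\sigma^2\rho(1-\rho)} .$$

*Then, with high probability,*

$$\operatorname{dist}(x,\mathcal K)\ge(1-\delta)^{k+1}\Big(\frac{\rho_\omega}\rho\Big)^{k-1}E_k .$$

*If $H$ and $\Sigma$ each have at least four distinct eigenvalues, then $\rho_\omega>\rho$ unless $\omega=\alpha=\beta$.*

*Proof* Let the maximum defining $\sigma$ be attained in summand $i$, and let $V$ be the corresponding space $V_H$ or $V_\Sigma$. Consider rounds $t$ and $t+1$ such that the answers of round $t$ lie in summand $i$. We claim that

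$$d_{t+1}^2\ge(\rho_\omega^2-O(\varepsilon))\,d_{t-1}^2 . \tag{22}$$

Let $\mathcal E$ be the explored space before round $t$, and let $\mathcal F_t$ be spanned by the normalized answers of that round. Repeat the proof of Lemma 3 with two changes. Place both rounds at the start of the final queries. Enlarge $\mathcal G$ by $V\mathcal E_i$, where $\mathcal E_i$ is the $i$th component of $\mathcal E$, and also by $Vb$ if $i=1$.

Relations (20) and (21) remain true, with $\|e\|=d_{t-1}$. By Definition 2, the queries of round $t+1$ lie in $\mathcal Y=\mathcal G+V\mathcal F_t$. So does the space explored after round $t$, because $I\in V$. As before,

$$d_{t+1}^2\ge\rho\operatorname{dist}(N\psi,\mathcal Y)^2-O(\varepsilon)\|e\|^2 .$$

Write $\psi=\psi'+\psi''$ with $\psi'=P_{\mathcal F_t}\psi$. By (21) and (18),

$$\|\psi''\|^2=d_t^2+O(\varepsilon)\|e\|^2\ge(\rho-O(\varepsilon))\|e\|^2 .$$

Let $N^\perp$ be the component of $N_i$ orthogonal to $V$, so that $\|N^\perp\|_\tau=\sigma$. Modulo $\mathcal Y$, the vector $N\psi$ equals $\chi=N^\perp\psi'+N\psi''$.

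Let $(B_l)$ be a basis of $V$ that is orthonormal for $\|\cdot\|_\tau$. Apply Lemma 1 also to the products $B^*B'$ with $B,B'\in\{N_i\}\cup\{B_l\}$, and to the subspaces $B_l^*\mathcal G$. Up to relative errors $O(\varepsilon)$, it yields the following facts.

- Each $B_l$ is isometric on $\mathcal F_t$, and the spaces $\mathcal G$ and $B_l\mathcal F_t$ are mutually orthogonal.
- The vector $\chi$ is orthogonal to all these spaces, because $\tau(B_l^*N^\perp)=0$ and $\psi''\perp\mathcal F_t$.
- Its squared norm is $\sigma^2\|\psi'\|^2+\|\psi''\|^2$.

In the last two statements the errors are measured against $\|e\|$ and $\|e\|^2$, respectively. Therefore

$$\operatorname{dist}(N\psi,\mathcal Y)^2\ge\big(\sigma^2+(1-\sigma^2)\rho-O(\varepsilon)\big)\|e\|^2 ,$$

which proves (22).

The $2k$ rounds contain $k-1$ disjoint pairs of this kind. Use (22) on those pairs and (18) on the other two rounds, and conclude as in Theorem 3.

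If $\omega\ne\alpha$, any function $(\alpha+z)^{-1}-c_1-c_2z-c_3(\omega+z)^{-1}$ has a nonzero numerator of degree at most three. It cannot vanish at four eigenvalues, so $N_1\notin V_H$. In the same way, $\omega\ne\beta$ implies $N_2\notin V_\Sigma$. □

Consider a regular family whose limit laws each have at least four support points, and fix $\omega$. The Gram matrices of the generators of $V_H$ and $V_\Sigma$ have nonsingular limits. Hence $L$ stays bounded, and $\rho_\omega-\rho$ has a positive limit unless both limiting shifts equal $\omega$. Apart from that case, and in the range of Theorem 3, the ratio of the MRHSS error to the BHSS error grows exponentially in $k$.

## 4 Examples

The optimal factor can be computed exactly in the following cases.

*Example 1* Let $H$ have the two eigenvalues $m\pm d\ge0$ with $d>0$, and let $\Sigma$ have the eigenvalues $\pm i\nu$ with $\nu>0$, each of multiplicity $n/2$. Equations (3) and (6) become

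$$m\alpha^2+(m^2-d^2-\nu^2)\alpha-m\nu^2=0,\qquad\beta=\frac{\nu^2}\alpha,\qquad\rho=\frac{d\,\alpha}{\nu(\alpha+m)} .$$

If $\nu^2=m^2-d^2$, then $\alpha=\beta=\nu$ and

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\kappa=\frac{m+d}{m-d}.$$

So no method covered by Theorem 3 improves on the factor of [1] uniformly over all systems with a given $\kappa$. For $m=d=\nu=1$, the matrix $H$ has rank $n/2$, and still $\rho=(\sqrt5-1)/2$.

*Example 2* Let $H=\operatorname{tridiag}(-1,2,-1)$ and $\Sigma=P\operatorname{tridiag}(-1,0,1)$ with fixed $P>0$. These are the two parts of a convection-diffusion matrix, but here the second is randomly rotated. The family is regular, and the limit of (3) is

$$(\alpha+\beta)^2=\alpha^2+4\alpha=\beta^2+4P^2 .$$

In the limit, $\|U\|_\tau^2=\alpha/\beta$ and $\|C\|_\tau^2=(2-\beta)/(\alpha+\beta)$. Since $\alpha(2-\beta)=\beta^2/2$, we obtain

$$\rho^2=\frac\beta{2(\alpha+\beta)}<\frac12$$

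for every $P$, although the bound of [1] tends to $1$ as $n\to\infty$. The two shifts coincide only if $P^2=4/3$. For every other $P$ and every fixed shift, Theorem 4 shows that MRHSS is strictly slower than BHSS.

*Example 3* Consider the saddle-point problem

$$Bx+Ez=b,\qquad E^*x=0,\qquad E=QE',$$

where $B$ is Hermitian positive definite and not a multiple of $I$, and $E'$ is fixed of rank $qn$ with $0<q<1$. Let $\alpha>0$ be the unique number for which $Y=\alpha(\alpha I+B)^{-1}$ has $\tau(Y)=q$. Put

$$\beta=\frac{1-q}q\,\alpha,\qquad R=(\alpha I+B)^{-1},\qquad C=\frac Yq-I,\qquad U=\frac{P_{\ker E'^*}}{1-q}-I .$$

Then $y=(\alpha I+B)x$ and $w=\beta x+Ez$ form a fixed point of (11). The matrices $C$ and $U$ are normal and trace-free, $I+C=(\alpha+\beta)R$, and

$$\rho^2=\frac{\tau(Y^2)-q^2}{q(1-q)}\in(0,1).$$

The error estimates of Theorems 2(b) and 3 use nothing else. Hence (11), which needs one shifted solve and one projection per step, is optimal for computing $x$ in the same sense.

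## 5 Conclusions

For regular families whose Hermitian and skew-Hermitian parts are randomly oriented, the two trace equations (3) give an asymptotically optimal splitting method. Its step sizes are one and its factor is (6). Among methods using $o(n)$ vectors, neither residual minimization nor long recurrences, block iterations or other functions of the two parts can improve this factor.

We have counted stages and not the cost of the inner solves. We also do not claim that BHSS converges for every orientation $Q$. It remains open whether similar optimality results, possibly with matrix-valued shifts, hold for structured problems such as discretized differential equations.
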